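# On the Price of Adaptive Sampling in Bayesian Optimization with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) is often run with a Gaussian process (GP) surrogate, the squared exponential (SE) kernel, and an upper confidence bound (UCB) parameter $\beta_t$ of order $\log t$. Frequentist theory requires the much larger choice $\beta_t\asymp\gamma_t$, the maximum information gain, and it has been argued that Gaussian noise removes this requirement. We show that it does not. In every dimension $d$, adaptive sampling can make the prediction error at any prescribed point of the cube as large as a constant times $\sqrt{\gamma_T}$ posterior standard deviations, which matches the known upper bound. GP-UCB also creates a large bias by itself. For $d\ge6$ and $\beta_t$ of order $\log t$, its worst-case regret over convex domains and unit-norm objectives is not $\mathcal O(T^{1-\zeta})$ for any $\zeta>0$. In high dimension, no larger power of $\log t$ restores the optimal rate.

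## 1. Introduction

Bayesian optimization seeks a solution of
$$\underset{x\in C}{\text{maximize}}\ f(x),\qquad C\subset\mathbb R^d,$$
from noisy evaluations of $f$. In the frequentist setting, $f$ is a fixed element of the reproducing kernel Hilbert space (RKHS) of the surrogate's kernel. Regret analysis then rests on a prediction error bound
$$|f(x)-\mu_t(x)|\le\beta^{1/2}\sigma_t(x),\tag{1.1}$$
where $\mu_t$ and $\sigma_t$ are the posterior mean and standard deviation.

If the sample points are independent of the noise, (1.1) holds at a given point with $\beta$ independent of $t$ [2]. For adaptively chosen points, the known bounds need $\beta$ of order $\gamma_t$ [3, 4, 5]. For the SE kernel, this gives GP-UCB [6] the regret bound $\mathcal O(\sqrt T\log^{d+1}T)$, whereas elimination algorithms attain $\sqrt T(\log T)^{d/2+\mathcal O(1)}$ [7]. Whether the factor $\gamma_t$ is needed was posed as an open problem in [8].

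Wang, Wang, Petra and Chiang [1] assert that, under Gaussian noise, (1.1) holds pointwise with constant $\beta$. They deduce that GP-UCB with $\beta_t\asymp\log t$ has regret $\mathcal O(\sqrt T\log^{(d+2)/2}T)$ for the SE kernel on convex compact sets. Their argument treats the noise part of $\mu_t(x)$ as a Gaussian sum with fixed weights, but under adaptive sampling the weights depend on the noise. This gap does not decide whether the conclusions are true.

Existing lower bounds do not decide it for the SE kernel either. Lattimore [9] showed that the factor $\gamma_t$ is necessary in a continuous-time model. Hu and Simchi-Levi [10] did so in discrete time for the sum of a linear and a periodic Sobolev kernel, and left the SE kernel open. Both use purpose-built sampling rules. Lower bounds for GP-UCB itself concern polynomially large optimism with Matérn kernels [11], or a specially constructed RKHS [12]. Moreover, invalid confidence bounds need not cause large regret [13].

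We make three contributions. First, we determine the pointwise price of adaptivity for the SE kernel up to a constant factor (Theorem 3.2). Second, we prove that GP-UCB with $\beta_t\asymp\log^at$ has nearly linear worst-case regret when $1\le a<(d-3)/2$ (Theorem 4.7). This disproves the GP-UCB bound of [1] under that paper's own assumptions. Third, we show that larger exponents $a$ pay for their exploration, so that no $a\ge1$ gives the asserted rate when $d\ge14$ (Corollary 4.9). In both regret results the domain is a polytope that depends on the horizon.

| SE kernel | Known | Asserted in [1] | This paper |
|---|---|---|---|
| Pointwise multiplier in (1.1) | $\mathcal O(\sqrt{\gamma_T})$ | $\mathcal O(1)$ | $\Omega(\sqrt{\gamma_T})$, all $d$ |
| GP-UCB, $\beta_t\asymp\log t$ | – | $\mathcal O(\sqrt T\log^{\frac{d+2}2}T)$ | not $\mathcal O(T^{1-\zeta})$, $d\ge6$ |
| GP-UCB, best $\beta_t\asymp\log^at$, $a\ge1$ | $\mathcal O(\sqrt T\log^{d+1}T)$ | $\mathcal O(\sqrt T\log^{\frac{d+2}2}T)$ | not $\mathcal O(\sqrt T\log^bT)$ for $b<\frac34(d-3)$, $d\ge6$ |

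*Table 1. Worst-case bounds under adaptive sampling and Gaussian noise.*

Section 2 collects background. Section 3 treats the prediction error and Section 4 the regret. Section 5 concludes, and two auxiliary lemmas are proved in the appendix.

## 2. Background

### 2.1 Gaussian process

Let $k(x,x')=e^{-|x-x'|^2/2}$, $\phi_x=k(\cdot,x)$ and $\omega=\phi_0$. The RKHS $\mathcal H$ on $\mathbb R^d$ consists of the functions
$$g(x)=\omega(x)\sum_{\nu\in\mathbb N_0^d}c_\nu x^\nu,\qquad \|g\|^2=\sum_\nu\nu!\,c_\nu^2<\infty;\tag{2.1}$$
see [14]. Each derivative of $g$ of fixed order is bounded by a constant times $\|g\|$, and $g$ is $\|g\|$-Lipschitz.

We observe $y_s=f(x_s)+\epsilon_s$. Put
$$\|g\|_t^2=\|g\|^2+\sigma^{-2}\sum_{s\le t}g(x_s)^2,\qquad e_t=\mu_t-f.$$
The usual posterior formulas are equivalent to
$$\sigma_t(x)=\sup\{g(x):\|g\|_t\le1\},\tag{2.2}$$
$$\sigma^2\langle\mu_t,g\rangle=\sum_{s\le t}\big(\epsilon_s-e_t(x_s)\big)g(x_s)\quad\text{for all }g\in\mathcal H.\tag{2.3}$$

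### 2.2 Upper confidence bound

**Algorithm 1 (GP-UCB).** For $t=0,1,\dots$:

1. Choose $x_{t+1}\in C$ maximizing $UCB_t=\mu_t+\beta_{t+1}^{1/2}\sigma_t$, with any measurable tie-breaking rule.
2. Observe $y_{t+1}$ and update the posterior.

We write $m_t=\max_CUCB_t$. For $\|f\|\le1$, $C\subseteq[0,r]^d$ and failure probability $\delta$, the choice in [1] is
$$\beta_t^{1/2}=1+\sqrt{2\log(\pi^2t^2/(3\delta))+2d\log(1+rt^2)}.\tag{2.4}$$

### 2.3 Cumulative regret

The regret is $R_T=\sum_{t\le T}(\max_Cf-f(x_t))$. Let $\mathcal R_T$ be the supremum of $\mathbb ER_T$ over convex polytopes $C\subseteq[0,d]^d$ and $\|f\|\le1$.

Let $I_t=\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_t)$, where $\mathbf K_t$ is the kernel matrix, and let $\gamma_t$ be its maximum over designs in $C$. The letters $K$ and $c$ denote positive constants that may change from line to line.

**Lemma 2.1.** *We have $\sum_{s\le t}\sigma_{s-1}^2(x_s)\le KI_t$. For every finite-dimensional subspace $\mathcal P\subset\mathcal H$,*
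$$2I_t\le\dim\mathcal P\cdot\log(1+t/\sigma^2)+\sigma^{-2}\sum_{s\le t}\operatorname{dist}(\phi_{x_s},\mathcal P)^2.\tag{2.5}$$
*On a fixed bounded set, $\gamma_T\le K(\log T)^{d+1}/(\log\log T)^d$ for large $T$.*

*Proof.* The first claim is in [6]. For the second, split $\mathbf K_t$ by projection as in [15], and use $\log\det(\mathbf I+\mathbf A+\mathbf B)\le\log\det(\mathbf I+\mathbf A)+\operatorname{tr}\mathbf B$.

Let $\mathcal P_m$ be the span of $\omega x^\nu$, $|\nu|<m$. By (2.1) and Cauchy–Schwarz, on a fixed bounded set,
$$|g|+|\nabla^2g|\le K^m\|g\|/\sqrt{m!}\qquad(g\perp\mathcal P_m).\tag{2.6}$$
Taking $m=\lceil K\log T/\log\log T\rceil$ gives the last claim. ∎

The sharp order of $\gamma_T$ is determined in [16].

### 2.4 Basic assumptions

**Assumption 2.2.** The objective satisfies $\|f\|\le1$. Each $\epsilon_t$ is $\mathcal N(0,\sigma^2)$ and independent of the past, and the surrogate uses the correct $\sigma>0$.

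**Assumption 2.3** (schedule of order $a\ge1$ from time $N$). The sequence $\beta_t$ is nondecreasing. For a constant $\kappa\ge1$, we have $\beta_t\ge\max\{4,\kappa^{-1}\log^at\}$ for all $t$, and
$$\beta_t\le\kappa\log^at,\qquad\beta_{2t}\le(1+\kappa/\log t)\beta_t\qquad(t\ge N).$$

Schedule (2.4) satisfies this with $a=1$ and one value of $\kappa$, for all $N\ge2$ and $\delta\in[1/N,1)$. We also use two standard martingale bounds.

**Lemma 2.4.** *Let $\delta\le1/2$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $t$.*

*(a) [3, 5] For any given kernel and all $g$ in its RKHS,*
$$\sigma^{-2}\Big|\sum_{s\le t}\epsilon_sg(x_s)\Big|\le\sqrt{2I_t+2\log(1/\delta)}\,\|g\|_t.$$
*By (2.3), this implies $\|e_t\|_t\le\|f\|+\sqrt{2I_t+2\log(1/\delta)}$.*

*(b) [17] For a given predictable sequence $G_s$, a number $V_0>0$, and $V_t=V_0+\sum_{s\le t}G_s^2$,*
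$$\Big|\sum_{s\le t}\epsilon_sG_s\Big|\le K\sqrt{V_t\log\big(\log(4V_t/V_0)/\delta\big)}.$$

## 3. Prediction error with Gaussian noise

Fix a point of $[0,1]^d$. After a translation and reflections, the point is $0$ and the cube contains $[0,1/2]^d$. Put
$$L=\log T,\qquad n=\lfloor c_dL/\log L\rfloor,\qquad D=n^d,\qquad r=n^{-3}.$$
We take $c_d>0$ so small that the finitely many bounds of the form $n^{Kn}$ below are at most $T^{1/100}$. By Lemma 2.1, $\gamma_T\le KDL$.

Let $z_1,\dots,z_D$ be the points of $\{r,\dots,nr\}\times\{0,r,\dots,(n-1)r\}^{d-1}$. We will apply a discrete form of Lattimore's rule [9] near each of them. The next lemma shows that the $D$ resulting biases all act in one direction of $\mathcal H$. Define
$$q(z)=\prod_{i=1}^n(z-ir),\qquad\psi=\frac{\omega x_1^n}{\sqrt{n!}},\qquad\rho_0=\frac{q(0)}{\sqrt{n!}},\qquad\rho_j=\frac{q'(z_{j,1})}{\sqrt{n!}},$$
where $x_1$ and $z_{j,1}$ are first coordinates. Then $\|\psi\|=1$ and $1/|\rho_j|\le n^{Kn}$ for $0\le j\le D$.

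**Lemma 3.1.** *Let $\tilde z_j$ be obtained by moving $z_j$ at most $T^{-1/5}$ along the first axis. For all $g\in\mathcal H$,*
$$\Big|\frac{g(0)}{\rho_0}-\langle g,\psi\rangle\Big|+\max_j\Big|\frac{\partial_1g(\tilde z_j)}{\rho_j}-\langle g,\psi\rangle\Big|\le o(1)\|g\|+T^{1/100}\max_j|g(\tilde z_j)|.\tag{3.1}$$
*Moreover, some $\tilde\psi\in\mathcal H$ vanishes at every $\tilde z_j$ and satisfies $\|\tilde\psi-\psi\|=o(1)$.*

*Proof.* Let $G=g/\omega$. For $|x|\le Kn^{-2}$, (2.1) gives
$$\Big|\frac{\partial_1^nG(x)}{\sqrt{n!}}-\langle g,\psi\rangle\Big|^2\le\|g\|^2\sum_{\nu\ne0}\binom{n+\nu_1}{n}\frac{x^{2\nu}}{\nu!}\le\|g\|^2\big(e^{(n+1)|x|^2}-1\big)=o(1)\|g\|^2.$$

The points $\tilde z_j$ lie on lines parallel to the first axis, $n$ on each line, and one of these lines contains $0$. On each line let $\Pi$ be the polynomial interpolating $G$, and let $\tilde q$ be the monic node polynomial. The Lagrange remainder formula gives, at suitable intermediate points,
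$$G(0)=\Pi(0)+\tilde q(0)\frac{\partial_1^nG(\xi)}{n!},\qquad\partial_1G(\tilde z_j)=\Pi'(\tilde z_{j,1})+\tilde q'(\tilde z_{j,1})\frac{\partial_1^nG(\xi_j)}{n!}.$$
The terms involving $\Pi$ are at most $n^{Kn}\max_j|g(\tilde z_j)|$ in absolute value. The quantities $\tilde q(0)/q(0)$, $\tilde q'(\tilde z_{j,1})/q'(z_{j,1})$ and $\omega(\tilde z_j)$ are all $1+o(1)$. This proves (3.1).

The function $\omega q(x_1)/\sqrt{n!}$ is within $(1+nr)^n-1=o(1)$ of $\psi$, and its values at the $\tilde z_j$ are $\mathcal O(T^{-1/5})$. Tensor Lagrange polynomials times $\omega$ interpolate data at the $z_j$ with operator norm at most $n^{Kn}$. By a Neumann series, the same holds at the $\tilde z_j$. Subtracting the interpolant gives $\tilde\psi$. ∎

**Theorem 3.2.** *Let $d\ge1$, $x\in[0,1]^d$ and $f=0$. For each large $T$ there is an adaptive sampling rule in $[0,1]^d$ such that, with probability tending to one,*
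$$|f(x)-\mu_T(x)|\ge c\sqrt{\gamma_T}\,\sigma_T(x).$$
*By Lemma 2.4(a), this order is sharp.*

*Proof.* Divide the $T$ samples as evenly as possible among the sites $z_j$, and put $\lambda=(DL/2)^{-1/2}$. The $s$-th sample of site $j$ is displaced from $z_j$ by $w_s$ along the first axis, where
$$w_s=0\quad(s\le\sqrt T),\qquad w_s=\bar w_{s-1}-(\lambda/\rho_j)\bar\epsilon_{s-1}\quad(s>\sqrt T).$$
Bars denote running means at that site. The noise is observed because $f=0$. Let $\tilde z_j$ be the final mean location at site $j$, and let $b_s$ be the displacement of sample $s$ from $\tilde z_j$.

With probability tending to one, $|\epsilon_s|\le L$ and $|\bar\epsilon_s|\le L/\sqrt s$ at all sites and times. Since $\bar w_s-\bar w_{s-1}=(w_s-\bar w_{s-1})/s$, we get
$$|b_s|\le KT^{1/100}L\max(s,\sqrt T)^{-1/2}.$$
Hence the samples lie in the cube, Lemma 3.1 applies, and at each site
$$\textstyle\sum b_s^2\le T^{1/10},\qquad\sum|b_s|^3\le T^{-1/5},\qquad\sum b_s^4\le T^{-2/5}.$$
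Lemma 2.4(a), applied with the feature map $w\mapsto T(1,w,w^2)$, also gives $|\sum\epsilon_sb_s^2|\le T^{-1/6}$ at all sites with probability tending to one.

The updating formula for a sample covariance gives
$$\sum_sb_s^2=(\lambda/\rho_j)^2Q_j,\qquad\sum_sb_s\epsilon_s=(\lambda/\rho_j)(Q_j-M_j),$$
where
$$Q_j=\sum_{s>\sqrt T}\tfrac{s-1}s\bar\epsilon_{s-1}^2,\qquad M_j=\sum_{s>\sqrt T}\tfrac{s-1}s\bar\epsilon_{s-1}\epsilon_s.$$
The sites are independent, $\mathbb EQ_j\sim\sigma^2L/2$, $\mathbb EQ_j^2\le3(\mathbb EQ_j)^2$, and $\mathbb EM_j^2\le KL$. Therefore $\lambda^2\sum_jQ_j\to\sigma^2$ and $\lambda^2\sum_j|M_j|\to0$ in probability.

Averaging a Taylor expansion over a site shows $|g(\tilde z_j)|\le T^{-1/3}\|g\|_T$. The right side of (3.1) is thus $o(1)\|g\|_T$, and (2.2) yields $\sigma_T(0)\le(1+o(1))|\rho_0|$. By Lemma 2.4(a), $\|\mu_T\|_T\le K/\lambda$ with probability tending to one.

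Now expand around each $\tilde z_j$, using $\tilde\psi(\tilde z_j)=0$ and $\sum_sb_s=0$. With (3.1) and the bounds above, the sums over all samples satisfy
$$\sum\epsilon_s\tilde\psi(x_s)=\frac{\sigma^2+o(1)}\lambda,\qquad\sum\mu_T(x_s)\tilde\psi(x_s)=\sigma^2\langle\mu_T,\psi\rangle+o(1/\lambda).$$
In the second sum, the quadratic remainder of $\tilde\psi$ is handled by Cauchy–Schwarz. Equation (2.3) with $g=\tilde\psi$ gives $\langle\mu_T,\psi\rangle=(1+o(1))/(2\lambda)$. By (3.1),
$$|\mu_T(0)|/\sigma_T(0)\ge(1-o(1))\sqrt{DL/8}\ge c\sqrt{\gamma_T}.\qquad∎$$

## 4. Cumulative regret of GP-UCB

We now show that GP-UCB misleads itself. The vertices of our domain form many tiny, slightly suboptimal hexagons, together with one distant short edge. A smooth function cannot fit the alternating pattern on a hexagon, so each hexagon leaves a residual. Because GP-UCB lets the noise influence its sample counts, these residuals have a nonzero mean. Together they tilt the posterior mean at the distant edge, and one end of that edge is abandoned.

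Bias from adaptive sample counts is well known for sample means [18]. Accumulating bias over many coordinates was used against linear Thompson sampling in [19].

### 4.1 The domain and the objective

Let $d\ge6$ and let Assumptions 2.2 and 2.3 hold. Fix $\zeta\in(0,\frac12)$ and $\vartheta\in(0,\frac14]$. Constants may depend on $d,\sigma,a,\kappa,\zeta,\vartheta$, and $N$ is large. We reuse some letters and set
$$L=\log N,\qquad\eta=L^{-\vartheta},\qquad n=\lceil\eta L\rceil,\qquad D=n^{d-3},\qquad\Upsilon=\sqrt{DL^a}/\eta,$$
$$A_0=\lceil4\kappa^2\rceil,\qquad A=\lceil(A_0+1)/\zeta\rceil,\qquad\ell=N^{-A_0},\qquad T=N^A.$$
Let $(\eta N^{-1/2})^{1/3}\le\rho\le N^{-\zeta/4}$ and $h=\Upsilon\rho^3$. A quantity is *negligible*, written $\mathrm{ngl}$, if it is uniformly $\mathcal O(L^{-m})$ for every $m$.

Write $x=(y,v,z)\in\mathbb R^{d-3}\times\mathbb R^2\times\mathbb R$, and call $\bar x=(y,v)$ the base of $x$. The polytope $C$ is the convex hull of the points of the paraboloid $z=|\bar x|^2$ with the following bases:

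- $x_{ji}$ has base $\big(y^j,\rho(\cos\frac{i\pi}3,\sin\frac{i\pi}3)\big)$, where $i=0,\dots,5$ and $y^1,\dots,y^D$ enumerate $\{\frac1n,\dots,1\}^{d-3}$;
- $x^0$ has base $(0,(0,1))$;
- $x^1$ has base $(0,(-\sin\ell,\cos\ell))$.

All these points are vertices, and a translate of $C$ lies in $[0,d]^d$.

Fix a measurable convex representation $x=\sum_w\lambda_w(x)w$ over the vertices. Let $\alpha(x)$ be the total weight of the hexagon vertices, and $\alpha_1(x)$ the weight of $x^1$. The depth of $x$ is
$$\Delta(x)=z-|\bar x|^2=\tfrac12\sum_{w,w'}\lambda_w\lambda_{w'}|\bar w-\bar w'|^2.$$
This identity and Taylor's formula give
$$\alpha(1-\alpha)\le K\Delta,\qquad\Big|g(x)-\sum_w\lambda_wg(w)\Big|\le K\Delta(x)\sup_C|\nabla^2g|.\tag{4.1}$$

Let $\varsigma_i=(-1)^i$ and $\mathcal V=\{q\in\mathbb R^6:\sum_i\varsigma_iq_i=0\}$. This is exactly the space of restrictions to a hexagon of polynomials in $v$ of degree at most two. Hence
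$$\Big|\sum_i\varsigma_ig(x_{ji})\Big|\le K\rho^3\|g\|.\tag{4.2}$$

Multiply such polynomials by $\omega$ and by the Lagrange polynomials in $y$ of the grid $\{0,\frac1n,\dots,1\}^{d-3}$. Since $\omega$ is constant on each hexagon, we obtain a linear map $\mathcal J:\mathcal V^D\to\mathcal H$ with
$$\mathcal Jq(x_{ji})=hq_{ji},\qquad\mathcal Jq(x^0)=\mathcal Jq(x^1)=0,\qquad\|\mathcal J\|\le n^{Kn}h/\rho^2=\mathrm{ngl}.$$

Let $\bar u\in\mathcal V$ be the positive vector of Lemma A.1. For $\theta\in\mathcal V^D$, put $u_j=\bar u-\theta_j$ and
$$f=f_\theta=-\frac{\omega\Delta}{4\|\omega\Delta\|}-\mathcal Ju.$$
Call $\theta$ *admissible* if $\max_j|\theta_j|\le\eta^{1/4}$. In that case $\|f\|\le\frac12$ and, by (4.1),
$$f(x^0)=f(x^1)=0,\qquad f(x_{ji})=-hu_{ji},\qquad f\le-c(\Delta+h\alpha)\ \text{ on }C.\tag{4.3}$$

Let $t_*$ be the first time at which $3/\ell$ samples have had $\alpha_1>0$, or $T$ if that is earlier. Then $t_*\ge3/\ell>2N$. We write $\sum'$ for a sum over the samples up to time $t$ that are not hexagon vertices.

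### 4.2 Location of the samples

**Lemma 4.1.** *Suppose $x=x_{t+1}$ is interior to a segment in $C$ with direction $\mathbf e$. If $g\in\mathcal H$ and $g(x)=0$, then*
$$(\partial_{\mathbf e}g(x))^2\le K(1+\|\mu_t\|)\,|\mathbf e|^2\sigma_t(x)\|g\|_t^2.$$

*Proof.* By (2.2), $\sigma_t(x)=\|\phi_x\|_*$, where $\|\cdot\|_*\le\|\cdot\|$ is the Hilbert norm dual to $\|\cdot\|_t$. Thus
$$\partial_{\mathbf e}^2\sigma_t(x)\ge\frac{\operatorname{dist}_*(\partial_{\mathbf e}\phi_x,\mathbb R\phi_x)^2}{\sigma_t(x)}-K|\mathbf e|^2.$$
The distance is at least $|\partial_{\mathbf e}g(x)|/\|g\|_t$. The claim follows because $\partial_{\mathbf e}^2UCB_t(x)\le0$. ∎

**Lemma 4.2.** *For each admissible $\theta$ there is an event of probability at least $c$ on which, for all $t\le t_*$:*

*(a) $m_t>0$;*

*(b) $\sum_{s\le t}\big(\Delta(x_s)^2+h^2\alpha(x_s)^2+m_{s-1}^2\big)\le L^K$, and at most $L^Kt^{2/3}$ samples have $0<\alpha<1$;*

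*(c) $\|e_t\|_t\le K\sqrt{DL}$;*

*(d) $h^2\sum'\alpha(x_s)^2$ is negligible.*

*Proof.* Let $\chi=3\omega(|v|^2-\rho^2)$. It vanishes at the hexagon vertices and takes values in $[1,2]$ on the edge $[x^0,x^1]$.

Let $t_0$ be a constant, chosen last. Condition on the event $\sum_{s\le t_0}\epsilon_s^2\le\sigma^2/4$, which has constant probability, and apply Lemma 2.4 with $\delta=1/4$ to the later noise. With probability at least $c$, we get $\|e_t\|_t\le1$ for $t\le t_0$ and, for all $t$,
$$\|e_t\|_t^2\le K(1+I_t),\qquad\Big|\sum_{s\le t}\epsilon_s\chi(x_s)\Big|\le K\|\chi\|_t\sqrt{\log\log(t+16)}.\tag{4.4}$$
The constants $K$ do not depend on $t_0$.

*Parts (a) and (b).* We prove $m_t\ge1/\|\chi\|_t$ by induction. Suppose it holds before time $t$, and put $P=\beta_{t+1}+\log^{d+1}(t+3)$. For $s<t$,
$$|f(x_{s+1})|+m_s\le K\sqrt P\,\sigma_s(x_{s+1}).\tag{4.5}$$
Squaring and summing, we obtain from Lemma 2.1 and (4.3) that
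$$\sum_{s\le t}\big(\Delta(x_s)^2+h^2\alpha(x_s)^2+m_{s-1}^2\big)\le KP^2,\qquad\|\chi\|_t^2\ge ct/P^2.\tag{4.6}$$

Suppose $x=x_{s+1}$, with $s<t$, has $0<\alpha<1$. It is interior to a segment from the hull of the hexagons to the edge. Let $\mathbf e$ be the difference of the endpoints, so that $|\bar{\mathbf e}|\ge\frac12$. Along this segment $\Delta$ is a nonnegative quadratic with leading coefficient $-|\bar{\mathbf e}|^2$. Hence
$$(\partial_{\mathbf e}\Delta)^2+4|\bar{\mathbf e}|^2\Delta\ge|\bar{\mathbf e}|^4.$$
Apply Lemma 4.1 to $g=\omega(\Delta-\Delta(x))$, for which (4.5) and (4.6) give $\|g\|_s^2\le KP^2(1+t\sigma_s^2(x))$. We get $\sigma_s(x)+t\sigma_s^3(x)\ge cP^{-5/2}$, and so $\sigma_s(x)\ge cP^{-5/2}t^{-1/3}$. By Lemma 2.1, there are at most $KP^6t^{2/3}$ such samples.

If $\beta_{t+1}^{1/2}\ge1+\|e_t\|_t$, then $m_t\ge\sigma_t(x^0)\ge1/\|\chi\|_t$, as required. Otherwise $t>t_0$ and $P\le K\log^{d+1}(t+3)$. Where $\alpha=1$, we have $|\chi|\le K\Delta$. So, for large $t_0$,
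$$\sum_{\alpha(x_s)>0}\chi(x_s)^2\le KP^6t^{2/3}\le t^{-1/4}\|\chi\|_t^2,\qquad\text{and hence}\quad\sum_{\alpha(x_s)=0}\chi(x_s)\ge c\|\chi\|_t^2.$$
Since $t\le t_*$, the samples on the edge also satisfy $\sum|f(x_s)|\le K\ell^2\cdot3/\ell$. Now (2.3) with $g=\chi$, (4.4) and Cauchy–Schwarz give
$$\sum_{\alpha(x_s)=0}\mu_t(x_s)\chi(x_s)\ge-K\|\chi\|_t\sqrt{\log\log t}.$$
Thus some point of the edge has $\mu_t\ge-K\sqrt{\log\log t}/\|\chi\|_t$. Every point of the edge has $\sigma_t\ge1/\|\chi\|_t$. As $\beta_t\ge\kappa^{-1}\log t$, the induction closes for large $t_0$. Finally $P\le L^K$ for $t\le T$, which proves (a) and (b).

*Part (c).* Let $\mathcal P$ be spanned by $\mathcal P_m$, with $m=\lceil L^{1/d}\rceil$, and by $\phi_w$ for all vertices $w$. Its dimension is at most $KD$. By (2.6) and (4.1), $\operatorname{dist}(\phi_x,\mathcal P)\le\mathrm{ngl}\cdot\Delta(x)$. Then (2.5) and (b) give $I_t\le KDL$, and (4.4) gives (c).

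*Part (d).* Samples with $\alpha<\frac12$ have $\alpha\le K\Delta$, so their contribution is negligible. Suppose a non-vertex sample $x=x_{s+1}$ has $\alpha\ge\frac12$ and $\sigma_s(x)\le h\rho^{-1/4}$. By (4.5), $\Delta(x)\le L^K\rho^{11/4}=o(\rho^2)$.

Each hexagon vertex has base distance at least $\rho$ from every other vertex. So one of them, $w$, has weight at least $\frac34$. Let $w+\mathbf e$ be the weighted mean of the remaining vertices, and let $M\ge\rho^2$ be their mean squared base distance from $w$. Then $|\mathbf e|^2\le KM$, and
$$\partial_{\mathbf e}\Delta(x)=M-2(1-\lambda_w)|\bar{\mathbf e}|^2\ge M/2\ge c\rho|\mathbf e|.$$

Take $g=\omega\,(\Delta-\xi(1-|v|^2))$, with $0\le\xi\le2\Delta(x)$ chosen so that $g(x)=0$. Then $\partial_{\mathbf e}g(x)\ge c\rho|\mathbf e|$. On $C$ we have $0\le1-|v|^2\le K(\alpha+\Delta)$, so (b) gives $\|g\|_s\le L^K\rho^{-1/4}$. Lemma 4.1 yields $\rho^2\le L^K\rho^{9/4}$, which is false for large $N$.

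Hence all non-vertex samples with $\alpha\ge\frac12$ have $\sigma_s(x)>h\rho^{-1/4}$. By Lemma 2.1, they number at most $L^K\rho^{1/2}h^{-2}$. ∎

We will use noise sums $\sum\epsilon_sG(x_s)$ for $\mathcal O(D)$ deterministic bounded functions $G$. They are the noise totals at the hexagon vertices, the sums $\sum'\epsilon_s\mathcal Jq(x_s)$ for $q$ in an orthonormal basis, and the $2(D+1)$ sums indicated in Lemma 4.6. By Lemma 2.4(b) with $\delta=e^{-L^{1/3}}$, with probability $1-o(1)$ all of them satisfy
$$\Big|\sum_{s\le t}\epsilon_sG(x_s)\Big|\le L^{1/5}\Big(T^{-1}+\sum_{s\le t}G(x_s)^2\Big)^{1/2}\qquad(t\le T).\tag{4.7}$$
Let $\mathcal E$ be the intersection of this event with that of Lemma 4.2. Then $\mathbb P_\theta(\mathcal E)\ge c$. On $\mathcal E$, for $t\le t_*$ and $q$ with bounded entries, (4.1) and Lemma 4.2 give
$${\sum}'(\mathcal Jq(x_s))^2=\mathrm{ngl},\qquad{\sum}'\epsilon_s\,\mathcal Jq(x_s)=\mathrm{ngl}.\tag{4.8}$$

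### 4.3 Allocation within a hexagon

Fix a hexagon $j$ and a time $t$, and suppress both indices. Let $n_i$ be $h^2/\sigma^2$ times the number of samples at $x_{ji}$. Let $W_i$ be $h/\sigma^2$ times their total noise. Define
$$H=\Big(\sum_i\frac1{n_i}\Big)^{-1},\qquad p_i=\frac H{n_i},\qquad\hat\sigma_i^{-2}=n_i+\Big(\sum_{k\ne i}\frac1{n_k}\Big)^{-1},\qquad E_i=\frac{e_t(x_{ji})}h.$$
If some $n_i$ vanishes, take $H=0$ and let $p$ be the point mass at the first such index. In all cases $\sum_ip_i=1$ and $p_in_i=H$. Call the hexagon *explored* if five of its $n_i$ are at least $1/(100\sigma^2)$.

**Lemma 4.3.** *On $\mathcal E$, for $t\le t_*$,*
$$W_i-n_iE_i=\varsigma_i\mathcal T+\mathrm{ngl},\qquad\text{where }\ \mathcal T=\sum_i\varsigma_ip_iW_i-H\sum_i\varsigma_iE_i.\tag{4.9}$$
*For $N\le t\le t_*$, we have $n_i\le(1+K\eta)\beta_{t+1}/u_i^2$. If the hexagon is also explored, then $|E_i|\le K(L^{1/4}\hat\sigma_i+\eta)$ and*
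$$UCB_t(x_{ji})/h=-u_i+(1+\mathcal O(\eta))\,\beta_{t+1}^{1/2}\hat\sigma_i+\mathcal O(\eta).\tag{4.10}$$

*Proof.* Apply (2.3) to $\mathcal Jq$, with $q$ supported on this hexagon. By (4.8), the vector $(W_i-n_iE_i)_i$ is orthogonal to $\mathcal V$ up to a negligible error. It is therefore a multiple of $\varsigma$ up to such an error. Pairing it with $(\varsigma_ip_i)_i$ identifies the multiple and proves (4.9).

By (4.7), $|W_i|\le L^{1/4}\sqrt{n_i}$. By (4.2) and Lemma 4.2(c), $|\sum_i\varsigma_iE_i|\le K\eta$. Hence $|\mathcal T|\le K(L^{1/4}\sqrt H+\eta H)$. Since $H\le n_i$,
$$|E_i|\le K(L^{1/4}n_i^{-1/2}+\eta)\qquad\text{whenever }n_i\ge1/(100\sigma^2).\tag{4.11}$$
A vertex is sampled only when its UCB is positive, and $\sigma_t(x_{ji})\le hn_i^{-1/2}$. As $L^{1/4}\le K\eta\beta_N^{1/2}$, the bound on $n_i$ follows.

Now let the hexagon be explored, so that every $\hat\sigma_i\le K$. For the five most sampled vertices, $\hat\sigma_i^{-2}\le2n_i$, and (4.11) gives the bound on $E_i$. For the sixth, $\hat\sigma_i^{-2}\le2n_k$ for all $k\ne i$, and we use $|\sum_k\varsigma_kE_k|\le K\eta$.

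Finally, $\hat\sigma_i^{-2}$ is the minimum of $\sum_kn_kq_k^2$ over $q\in\mathcal V$ with $q_i=1$. It is attained at a vector with entries in $[-1,1]$. Using $\mathcal Jq$ in (2.2) gives $\sigma_t(x_{ji})/h\ge(1-\mathrm{ngl})\hat\sigma_i$.

Conversely, let $\|g\|_t\le1$ and $q_k=g(x_{jk})/h$. Subtracting $(\sum_l\varsigma_lq_l)\varsigma_kp_k$ from $q_k$ puts $q$ in $\mathcal V$ without increasing $\sum_kn_kq_k^2$. By (4.2), $\sigma_t(x_{ji})/h\le\hat\sigma_i+K/\Upsilon$. This proves (4.10). ∎

Confidence bounds may already fail early in the run, so we cannot assume that the hexagons get explored. However, leaving one unexplored causes regret on another objective.

**Lemma 4.4.** *Let $\varpi=\sup_{\|f'\|\le1}\mathbb P_{f'}(R_N\ge hN/2)$ on the domain $C$. For admissible $\theta$ and each $j$,*
$$\mathbb P_\theta(\mathcal E,\ \text{hexagon }j\text{ is not explored at time }N)\le K\sqrt\varpi.$$

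*Proof.* For $i\ne k$, let $q\in\mathcal V^D$ be supported on the vertices $x_{ji},x_{jk}$, with $q_{ji}=5$. Put $g=\mathcal Jq$. Then $\|f+g\|\le1$ and $(f+g)(x_{ji})\ge h$. If $n_i$ and $n_k$ are both below $1/(100\sigma^2)$, then (4.8) gives $\sum_{s\le N}g(x_s)^2\le1$. Apply Lemma A.2 and sum over the pairs $(i,k)$. ∎

The next lemma identifies the late allocation with a weighted D-optimal design. Related limits for linear bandits are studied in [20]. The map $\pi$ is that of Lemma A.1.

**Lemma 4.5.** *Let $\rho=N^{-\zeta/4}$. On $\mathcal E$, every hexagon explored at time $N$ satisfies $p=\pi(u)+\mathcal O(\eta)$ for $1/\ell\le t\le t_*$.*

*Proof.* Let $2N\le t\le t_*$. By Lemma 4.2(b), some $s\in[t/2,t)$ has $m_s\le L^KN^{-1/2}\le\eta h$. Use (4.10) at time $s$, the monotonicity of $\hat\sigma_i$ in time, and Assumption 2.3. At time $t$ this gives
$$F_i:=u_i^2\hat\sigma_i^{-2}/\beta_{t+1}\ge1-K\eta\qquad\text{for all }i.$$
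If vertex $i$ is sampled next, then $m_t>0$ and (4.10) give $F_i\le1+K\eta$.

Write $\pi_i=\pi_i(u)$ and $n_i^*=(1-\pi_i)/u_i^2$. By Lemma A.1, $1/n_i^*$ is proportional to $\pi_i$. Hence $(\sum_{k\ne i}1/n_k^*)^{-1}=\pi_i/u_i^2$. Put $r_i=n_i/(\beta_{t+1}n_i^*)$. By monotonicity and homogeneity,
$$(1-\pi_i)r_i+\pi_i\min r\ \le\ F_i\ \le\ (1-\pi_i)r_i+\pi_i\max r.$$
As $\pi_i<\frac25$, the lower bound on $F_i$ at an index minimizing $r$ yields
$$1-\min r\le\tfrac23(\max r-1)_++K\eta.\tag{4.12}$$
The upper bound on $F_i$ at a sampled vertex then yields $r_i-1\le\frac49(\max r-1)_++K\eta$.

One sample changes $r_i$ negligibly. At time $2N$, Lemma 4.3 gives $\max r\le2$. By induction, for a large enough constant $K'$,
$$\max r\le\max\{1+K'\eta,\ 2\beta_{2N+1}/\beta_{t+1}\}.$$
For $t\ge1/\ell$, the second term is at most one by the choice of $A_0$. With (4.12), every $r_i$ is $1+\mathcal O(\eta)$, which proves the claim. ∎

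### 4.4 Bias of the posterior mean

We compute the bias by averaging over nearby objectives, in the spirit of Woodroofe's very weak expansions [21].

**Lemma 4.6.** *Let $\rho=N^{-\zeta/4}$ and suppose $\eta^2D/L^{2a}\to\infty$. Draw the $\theta_j$ independently from the centered isotropic Gaussian law on $\mathcal V$ with variance $\eta$ per coordinate. Outside an event of probability $o(1)$, $\theta$ is admissible and the following holds. If $\mathcal E$ occurs and all hexagons are explored at time $N$, then*
$$\partial_{v_1}\mu_t(x^0)\ge cD/\Upsilon\ge2\beta_{t+1}^{1/2}\qquad(1/\ell\le t\le t_*).$$

*Proof.* Admissibility follows from a Gaussian tail bound.

*Step 1: test functions.* Let $\mathcal U$ be the span of the functions $\sum_iq_i\phi_{x_{ji}}$ with $q\in\mathcal V$ and $j\le D$. Then $g\perp\mathcal U$ exactly when $g$ is a multiple of $\varsigma$ on every hexagon.

Put $g_j=\rho^{-3}\sum_i\varsigma_i\phi_{x_{ji}}$. By (4.2), $\|g_j\|\le K$. Rotating $v$ by $\pi/3$ changes the sign of $g_j$, so $g_j\perp\mathcal U$.

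The unit vector $g^\circ=v_1\phi_{x^0}$ represents the functional $\partial_{v_1}$ at $x^0$. Let $g_0$ be its projection onto $\mathcal U^\perp$. The reflection $v_1\mapsto-v_1$ preserves $\mathcal U$ and reverses $\varsigma$. Hence $g_0,\dots,g_D$ are all odd in $v_1$.

For any $g$ among these functions, $g(x_{ji})=\varsigma_i\rho^3\tau_j$, where $\tau_j=\langle g,g_j\rangle/6=\mathcal O(1)$. On hexagon $j$, $g^\circ$ equals $v_1e^{v_2}$ times a constant in $[c,K]$. The alternating sum of $v_1e^{v_2}$ is $2\rho(1-\cosh(\sqrt3\rho/2))$. As $\langle g_0,g_j\rangle=\langle g^\circ,g_j\rangle$,
$$\tau_j\le-c\quad\text{for all }j\qquad\text{when }g=g_0.\tag{4.13}$$

By oddness, $g=v_1\tilde g$, where $\tilde g$ has bounded derivatives up to order two. Since $|v_1|\ge\rho/2$ at the hexagon vertices, $|\tilde g|\le K\rho^2$ there. By (4.1), $|\tilde g|\le K(\rho^2+1-\alpha+\Delta)$ on $C$. Also $|v_1|\le\rho\alpha+\ell\alpha_1$. Therefore
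$$|g|\le K(\rho^3\alpha+\rho\Delta+\ell\alpha_1).$$
For $t\le t_*$, it follows that $\sum'g(x_s)^2$ is negligible. By (4.7), so is $\sum'\epsilon_sg(x_s)$. Equations (2.3) and (4.9) now give
$$\langle\mu_t,g\rangle=\frac6\Upsilon\sum_j\tau_j\mathcal T_j+\mathrm{ngl}.\tag{4.14}$$

*Step 2: the noise term.* Let $\bar p=\pi(\bar u)$ and $q_{ji}=\tau_j\varsigma_i(p_{ji}-\bar p_i)$. Then $q\in\mathcal V^D$, and $q$ is determined by the sample locations up to time $t$.

Given the data up to time $t$, $\theta$ is Gaussian. The gradient of its log-density, evaluated at $\theta$, is centered Gaussian with covariance equal to the precision matrix. Hence, conditionally on the data,
$$\sigma^{-2}\sum_{s\le t}\epsilon_s\,\mathcal Jq(x_s)-\frac{\langle q,\theta\rangle}\eta\ \sim\ \mathcal N\Big(0,\ \sigma^{-2}\sum_{s\le t}(\mathcal Jq(x_s))^2+\frac{|q|^2}\eta\Big).$$
With probability $1-o(1)$, this variable is within $K\sqrt L$ standard deviations of zero for all $t\le T$ and all $D+1$ functions $g$. On $\mathcal E$, for $N\le t\le t_*$, its variance is at most $KDL^a$ by Lemma 4.3 and (4.8). Since $\sqrt{DL^{a+1}}=o(D)$,
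$$\sum_{j,i}q_{ji}W_{ji}=\langle q,\theta\rangle/\eta+o(D).$$
The sum $\sum_{j,i}\tau_j\varsigma_i\bar p_iW_{ji}$ has deterministic coefficients, so it is $o(D)$ by (4.7).

Let $\mathbf M=(\varsigma_i\partial_k\pi_i(\bar u))_{ik}$. Lemma 4.5 gives $q_j=-\tau_j\mathbf M\theta_j+\mathcal O(|\theta_j|^2+\eta)$. The remainders contribute $\mathcal O(D\sqrt\eta)$ to $\langle q,\theta\rangle/\eta$, with probability $1-o(1)$.

Because $\sum_i\pi_i=1$, the range of $\mathbf M$ lies in $\mathcal V$. Hence $\mathbb E\langle\mathbf M\theta_j,\theta_j\rangle/\eta=\operatorname{tr}\mathbf M=\Xi$, the positive constant of Lemma A.1. These quadratic forms are independent and subexponential. Bernstein's inequality gives, simultaneously for the $D+1$ functions,
$$\sum_j\tau_j\sum_i\varsigma_ip_{ji}W_{ji}=-\Xi\sum_j\tau_j+o(D).\tag{4.15}$$

*Step 3: conclusion.* Since $u_j\in\mathcal V$, we have $\sum_i\varsigma_iE_{ji}=\langle\mu_t,g_j\rangle/\Upsilon$. Also $\sum_jH_j\le KDL^a=K\eta^2\Upsilon^2$. Put $X=\max_{j\ge1}|\langle\mu_t,g_j\rangle|$. Then (4.14) and (4.15) give
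$$\langle\mu_t,g\rangle=-\frac{6\Xi}\Upsilon\sum_j\tau_j+o(D/\Upsilon)+\mathcal O(\eta^2X).$$
Taking $g=g_1,\dots,g_D$ shows $X\le KD/\Upsilon$. Taking $g=g_0$ and using (4.13) shows $\langle\mu_t,g_0\rangle\ge cD/\Upsilon$.

It remains to restore the part of $g^\circ$ in $\mathcal U$. Let $q'$ be the projection of $(E_{ji})$ onto $\mathcal V^D$. Then $e_t-\mathcal Jq'\perp\mathcal U$, and $\|\mathcal Jq'\|$ is negligible by Lemma 4.3. The projection of $\mu_t=f+e_t$ onto $\mathcal U$ thus has norm at most one. Hence $\langle\mu_t,g^\circ\rangle\ge cD/\Upsilon-1$. Finally, $D/\Upsilon=\eta\sqrt{D/L^a}\gg L^{a/2}$ by hypothesis. ∎

### 4.5 Regret lower bounds

**Theorem 4.7.** *Let $a,\kappa\ge1$, $d>2a+3$ and $\zeta\in(0,\frac12)$. There is an integer $A$ such that the following holds for all large $N$ and every schedule satisfying Assumption 2.3. There exist a convex polytope $C\subseteq[0,d]^d$, an objective with $\|f\|\le1$, and $T\in\{N,N^A\}$ for which GP-UCB satisfies*
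$$\mathbb P\big(R_T\ge T^{1-\zeta}\big)\ge(\log N)^{-2d}.$$
*In particular, for a fixed schedule of order $a$,*
$$\limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=1.$$

*Proof.* Take $\rho=N^{-\zeta/4}$, and choose $\vartheta$ so small that $(d-3)(1-\vartheta)>2a+2\vartheta$. Then $hN/2\ge N^{1-\zeta}$. If $\varpi>L^{-2d}$ in Lemma 4.4, the claim holds at horizon $N$.

Otherwise $D\sqrt\varpi\to0$. Draw $\theta$ as in Lemma 4.6. With probability at least $c$, $\theta$ is admissible, $\mathcal E$ occurs, all hexagons are explored at time $N$, and the conclusion of Lemma 4.6 holds. We work on this event, with $T=N^A$.

Let $1/\ell\le t<t_*$, and suppose $x=x_{t+1}$ has $\alpha_1(x)>0$. The unit direction $\mathbf e$ from $x^1$ to $x^0$ is feasible at $x$, so $\partial_{\mathbf e}UCB_t(x)\le0$. This direction is within $\ell$ of the positive $v_1$-direction. Also, $\sigma_t$ is $1$-Lipschitz and $|x-x^0|\le K(\alpha(x)+\ell)$. Lemma 4.6 gives
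$$0\ge\beta_{t+1}^{1/2}-K\|\mu_t\|(\alpha(x)+\ell),$$
and so $\alpha(x)\ge L^{-K}$. By Lemma 4.2(b), this happens at most $L^Kh^{-2}\le1/\ell$ times.

Counting also the first $1/\ell$ rounds, at most $2/\ell$ samples up to time $t_*$ have $\alpha_1>0$. Therefore $t_*=T$.

Finally let $g=-\rho\,\omega v_1(|v|^2-\rho^2)$. Its norm is $\mathcal O(\rho)$. It vanishes at every vertex except $x^1$, where
$$(f+g)(x^1)=g(x^1)\ge\rho\ell/4\ge2T^{-\zeta}.$$
By (4.1), $|g|\le K\rho(\ell\alpha_1+\Delta)$, so $\sum_{t\le T}g(x_t)^2\le1$ on our event. For some admissible $\theta$, this inequality therefore has probability at least $c$. Lemma A.2 shows that the objective $f_\theta+g$ has $R_T\ge T^{1-\zeta}$ with probability bounded away from zero. ∎

**Theorem 4.8.** *Let $d\ge6$. For every fixed schedule of order $a\ge1$,*
$$\mathcal R_T\ge\sqrt T\,(\log T)^{(d-3+a)/2-o(1)}.$$

*Proof.* Take $\rho^3=\eta/\sqrt N$ and $\theta=0$, so that $h=\sqrt{DL^a/N}$. Since $\vartheta$ is arbitrarily small and regret is nondecreasing in time, it suffices to prove $\mathcal R_{2N}\ge chN$.

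This is immediate if $\varpi$ exceeds a small constant. Otherwise, Lemma 4.4 and Markov's inequality show that, with probability at least $c$, $\mathcal E$ occurs and half of the hexagons are explored at time $N$. We work on this event.

If half of the rounds in $(N,2N]$ have $\alpha=1$, then (4.3) gives $R_{2N}\ge chN$. If not, Lemma 4.2(b) shows that at least $N/3$ of them sample the edge. Let $t+1$ be the last such round. By (2.2), $\sigma_t(x_{t+1})\le K/\sqrt N+\ell$. Lemma 4.2(c) then gives $m_t\le Kh$.

By (4.10), each explored hexagon has $\sum_kn_k\ge\hat\sigma_i^{-2}\ge cL^a$. These hexagons have received at least $cDL^a/h^2$ samples, each with regret at least $ch$. Again $R_{2N}\ge chN$. ∎

**Corollary 4.9.** *Let $d\ge6$ and $b<\frac34(d-3)$. No fixed schedule of any order $a\ge1$ has $\mathcal R_T=\mathcal O(\sqrt T\log^bT)$.*

*Proof.* Use Theorem 4.7 if $a<(d-3)/2$, and Theorem 4.8 otherwise. ∎

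**Remark 4.10.** Our examples have a convex compact domain, a $1$-Lipschitz objective, and i.i.d. Gaussian noise of known variance. With schedule (2.4) and $\delta=1/N$, the bound of [1] would give $R_T\le T^{1/2+o(1)}$ with probability at least $1-1/N$ at both horizons of Theorem 4.7. That bound is therefore false for $d\ge6$. For $d\ge14$ we have $\frac34(d-3)>\frac{d+2}2$, so its rate cannot be recovered by raising the power of $\log t$.

## 5. Conclusions

For the SE kernel, Gaussian noise does not remove the price of adaptive sampling. The worst-case pointwise multiplier has order $\sqrt{\gamma_T}$. On convex domains, GP-UCB needs an exploration parameter whose logarithmic exponent grows linearly with $d$, and in high dimension it then falls short of the rate of elimination algorithms.

Our regret examples use horizon-dependent polytopes. We do not settle the regret of GP-UCB on a fixed cube or for $d\le5$. Nor do we settle the Thompson sampling bound of [1], whose proof relies on the same prediction error argument.

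## References

[1] J. Wang, H. Wang, C. G. Petra, N.-Y. Chiang. On improved regret bounds in Bayesian optimization with Gaussian noise. arXiv preprint, December 2024.

[2] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.

[3] Y. Abbasi-Yadkori. *Online learning for linearly parametrized control problems*. PhD thesis, University of Alberta, 2013.

[4] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[5] J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.

[6] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[7] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.

[8] S. Vakili, J. Scarlett, T. Javidi. Open problem: tight online confidence intervals for RKHS elements. COLT, 2021.

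[9] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[10] H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

[11] W. Wang, X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386.

[12] Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171.

[13] A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641.

[14] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

[15] S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

[16] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.

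[17] S. R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.

[18] X. Nie, X. Tian, J. Taylor, J. Zou. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.

[19] N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv preprint, 2020.

[20] Y. Liu, V. Y. F. Tan, Y. Xu. Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213.

[21] M. Woodroofe. Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.* 17, 1989.

[22] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.

## Appendix A. Proofs of auxiliary results

**Lemma A.1.** *There exist $\bar u\in\mathcal V\cap(0,3]^6$ and a smooth map $\pi$, from a neighborhood of $\bar u$ in $\mathbb R^6$ into $(0,\frac25)^6$, such that $\sum_i\pi_i=1$, the ratio $\pi_i(1-\pi_i)/u_i^2$ does not depend on $i$, and*
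$$\Xi:=\sum_i\varsigma_i\,\partial_i\pi_i(\bar u)>0.$$

*Proof.* Put $\pi_i=\frac12\big(1-\sqrt{1-4\lambda u_i^2}\big)$, where $\lambda=\lambda(u)$ solves $\sum_i\pi_i=1$. Start with $u=(3,2,3,2,0,2)\in\mathcal V$. Here $\lambda=\frac2{81}$ and $\pi=(\frac13,\frac19,\frac13,\frac19,0,\frac19)$. The implicit function theorem gives a smooth solution nearby, with
$$\partial_i\pi_i=\frac{2\lambda u_i}{1-2\pi_i}\Big(1-\frac{a_i}{\sum_ka_k}\Big),\qquad a_i=\frac{\lambda u_i^2}{1-2\pi_i}.$$
For the entries $3,2,0$ of $u$, the values of $a_i$ are $\frac23,\frac8{63},0$, so $\sum_ka_k=\frac{12}7$. The corresponding derivatives are $\frac{22}{81},\frac{200}{1701},0$. The alternating sum is
$$\tfrac{44}{81}-\tfrac{200}{567}=\tfrac4{21}>0.$$
By continuity, $\bar u=(3-\xi,2,3-\xi,2,2\xi,2)$ has the required properties for a small fixed $\xi>0$. ∎

The last lemma is a standard change of measure [22].

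**Lemma A.2.** *Let $f\le0$ on $C$, and suppose $\max_C(f+g)\ge\Gamma\ge2/\sqrt T$. For any sampling rule,*
$$\mathbb P_f\Big(\sum_{t\le T}g(x_t)^2\le1\Big)^2\le e^{1/\sigma^2}\,\mathbb P_{f+g}(R_T\ge\Gamma T/2).$$

*Proof.* Let $E$ be the event on the left. On $E$ we have $\sum_t(f+g)(x_t)\le\sqrt T\le\Gamma T/2$, so the regret for $f+g$ is at least $\Gamma T/2$.

The likelihood ratio of $f+g$ to $f$ is
$$Z=\exp\Big(\sigma^{-2}\sum_t\epsilon_tg(x_t)-\tfrac12\sigma^{-2}\sum_tg(x_t)^2\Big).$$
On $E$, $Z^{-1}$ is at most $e^{1/\sigma^2}$ times the likelihood ratio of $f-g$ to $f$. By Cauchy–Schwarz,
$$\mathbb P_f(E)^2\le\mathbb E_f[Z\mathbf 1_E]\;\mathbb E_f[Z^{-1}\mathbf 1_E]\le e^{1/\sigma^2}\,\mathbb P_{f+g}(E).\qquad∎$$
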